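# A Short Lyapunov Proof of Convergence for a Step-Size Adaptation Strategy Based on Success

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Wanner and Fonseca (2016) studied single-parent Evolution Strategies with uniform mutations and success-based step-size adaptation, on strictly unimodal functions of one variable that are symmetric about the minimum. Their main result is that, for suitable adaptation parameters, the distance to the optimum and the step size converge to zero exponentially fast. A short, self-contained proof is given here, for $(1,\lambda)$-selection with $\lambda\ge2$ and $(1+\lambda)$-selection with $\lambda\ge1$. A nonnegative Lyapunov function is shown to contract in expectation, by a tangent-line bound near the optimum and by the triangle inequality elsewhere. No martingale limit theorem, variance estimate, numerical optimization or induction on $\lambda$ is needed. All parameters are explicit, and a single setting serves for every $\lambda\ge2$ and both types of selection.

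**Keywords:** Step-size Adaptation, Evolution Strategy, Lyapunov Function, Multiplicative Drift, Convergence Rate

## 1 Introduction

An evolution strategy (ES) with success-based adaptation lengthens its steps when an offspring is at least as good as the parent, and shortens them otherwise. A convergence proof must control the distance to the optimum and the step size together. Short steps make little progress, while long steps usually fail and, under comma selection, can move the parent away from the optimum.

Correa, Wanner and Fonseca [1] analyzed such a strategy, with uniform mutations, on symmetric strictly unimodal functions of one variable. The present paper gives a simpler proof of their exponential convergence result [1, Proposition 2] and of its counterpart for plus selection.

The simplification comes from removing the logarithm from their Lyapunov function. The resulting function is nonnegative, so almost sure convergence follows by summing a geometric series. It is also affine in the distance to the optimum, so all states far from the optimum are handled by one application of the triangle inequality. What remains is to check two arithmetic inequalities for $\lambda\geq 2$ and two for $\lambda=1$.

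## 2 Literature Review

The closest earlier work is [1], which applies the method of Semenov and Terkel [2] to the function
$$\ln(|x|+wd)-k\ln d, \tag{1}$$
where $x$ is the parent and $d$ is the step size. The drift of (1) is bounded with Jensen's inequality on three ranges of $|x|/d$. A numerical solver then finds parameters that make the bound negative at all endpoints and critical points, and general $\lambda$ is addressed by induction. Passing from drift to convergence requires a variance bound, a supermartingale estimate from [2], and arguments for which [1] refers to a companion manuscript. Up to scaling and the value of $w$, the function used below is the exponential of (1) with $k=1/2$, so its form is due to [1].

For the $(1+1)$-ES with Gaussian mutations, results are known in higher dimensions. Auger and Hansen [3] prove linear convergence on a class of positively homogeneous functions through the stability of a normalized Markov chain. They require a negative moment of the step-size factor on linear functions to be less than one, and condition (11) below is of the same kind. Drift analyses with logarithmic step-size penalties are given by Akimoto, Auger and Glasmachers [4] for the sphere, by Morinaga et al. [5] for locally strongly convex smooth functions, and by He [6] for smooth functions, with a linear rate under the Polyak–Łojasiewicz condition. These analyses are all elitist and do not cover the comma strategy of [1].

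Contraction of a nonnegative potential in expectation is a standard idea, known in discrete optimization as multiplicative drift [7]. Nonnegative supermartingales were used in [8] to obtain geometric rates for $(1,\lambda)$-ESs with other step-size rules. The contribution here is a short verification of such a contraction for the strategies of [1].

## 3 The Success-Based ES

Let $f:\mathbb R\to\mathbb R$ be strictly unimodal and symmetric about its minimum point. After a translation, that point is $0$ and $f(x)$ is a strictly increasing function of $|x|$. Comparing values of $f$ is therefore the same as comparing distances to $0$.

Fix $x_0\in\mathbb R$, $d_0>0$ and parameters $0<\alpha_f\le1\le\alpha_s$. At time $t$, the parent $x_t$ produces the offspring
$$x_{i,t}=x_t+\mu_{i,t}d_t,\qquad i=1,\dots,\lambda,$$
where the $\mu_{i,t}$ are independent and uniform on $[-1,1]$. In the $(1,\lambda)$-ES, $x_{t+1}$ is the best offspring. In the $(1+\lambda)$-ES, it is the best among the offspring and the parent. In both, the iteration is a *success* if $\min_i|x_{i,t}|\le|x_t|$ and a *failure* otherwise, and
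$$d_{t+1}=\begin{cases}\alpha_s d_t&\text{after a success,}\\ \alpha_f d_t&\text{after a failure.}\end{cases}$$
As in [1], comma selection is considered for $\lambda\ge2$ and plus selection for $\lambda\ge1$.

## 4 Theoretical Background

Let $E^{A_t}$ denote expectation conditional on the history up to time $t$. Only the following standard fact is needed.

**Proposition 1.** *Let $V_t\ge0$ be an adapted process with $V_0$ constant, and suppose that $E^{A_t}(V_{t+1})\le\rho V_t$ for all $t$, where $0<\rho<1$. Then $e^{(1-\rho)t}V_t\to0$ almost surely.*

*Proof.* Since $E(V_t)\le\rho^tV_0$ and $\rho e^{1-\rho}<1$, the nonnegative series $\sum_t e^{(1-\rho)t}V_t$ has finite expectation. It therefore converges almost surely, and its terms tend to zero. ∎

The main result is that of [1], with explicit constants.

**Proposition 2.** *Consider the ES of Section 3 on a strictly unimodal function of one variable that is symmetric about its minimum at $0$, with any $x_0\in\mathbb R$ and $d_0>0$. Choose*

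1. *$\alpha_s=1.02^2$, $\alpha_f=0.95^2$ and $a=0.003$ if $\lambda\ge2$, under either type of selection;*
2. *$\alpha_s=1.2^2$, $\alpha_f=0.9^2$ and $a=0.05$ for the $(1+1)$-ES.*

*Then $e^{at}(|x_t|+d_t)\to0$ almost surely. In particular, with probability one, $(x_t,d_t)\to(0,0)$ and*
$$|x_t|\le e^{-at}\quad\text{and}\quad d_t\le e^{-at} \tag{2}$$
*for all sufficiently large $t$. Hence (2) also holds asymptotically almost surely, that is, with probability tending to $1$ as $t\to\infty$.*

## 5 Convergence Rate Analysis

Write $n=\lambda+1$, $\beta_s=\sqrt{\alpha_s}$, $\beta_f=\sqrt{\alpha_f}$ and $\rho=1-a/2$. The Lyapunov function is
$$V_t=V(x_t,d_t)=\frac{n|x_t|}{\sqrt{d_t}}+w\sqrt{d_t}, \tag{3}$$
with $w>0$ chosen below. It suffices to prove that $E^{A_t}(V_{t+1})\le\rho V_t$. Indeed, Proposition 1 then gives $e^{at}V_t^2\to0$ almost surely, and
$$V_t^2\ge2nw|x_t|+w^2d_t.$$

The algorithm is invariant under reflection and under common scaling of $x$ and $d$, and $V(\pm\gamma x,\gamma d)=\sqrt\gamma\,V(x,d)$ for $\gamma>0$. The current state may thus be taken to be $(r,1)$ with $r\ge0$. If $(x',d')$ denotes the next state, the inequality to be proved is
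$$H(r):=E\,V(x',d')\le\rho(nr+w). \tag{4}$$

The proof has three steps. The first bounds the failure probability and the expected distance for $r\le1/2$, the second deduces (4) in that range, and the third extends it to all $r$.

**Step 1: two affine bounds.** Let $0\le r\le1/2$ and put $z=nr$. For $\mu$ uniform on $[-1,1]$,
$$P(|r+\mu|>y)=\begin{cases}1-y,&0\le y\le1-r,\\ (1+r-y)/2,&1-r\le y\le1+r.\end{cases}$$
The probability that all offspring lie at distance greater than $y$ is the $\lambda$-th power of this expression. Since $r\le1-r$, the failure probability is $P_F=(1-r)^\lambda$. Integration over $y$ gives, for plus and comma selection respectively,
$$nE|x'|=n\int_0^r(1-y)^\lambda\,dy=1-(1-r)^n, \tag{5}$$
$$nE|x'|=n\int_0^{1-r}(1-y)^\lambda\,dy+n\int_{1-r}^{1+r}\Big(\frac{1+r-y}2\Big)^\lambda dy=1+r^n. \tag{6}$$
These formulas agree with those in [1].

The convex function $(1-r)^\lambda$ lies above its tangent at $r=1/n$, which is $(\lambda/n)^\lambda(2-z)$. Since also $P_F\ge0$,
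$$P_F\ge c(2-z)\qquad\text{whenever }0<c\le(1+1/\lambda)^{-\lambda}. \tag{7}$$
Take $c=1/e$ for $\lambda\ge2$ and $c=1/2$ for $\lambda=1$.

For $\lambda\ge2$, both (5) and (6) are at most $1+r/4\le1+z/12$. For $\lambda=1$, expression (5) equals $z-z^2/4$, which is at most $1/16+3z/4$ because $(z-1/2)^2\ge0$. Thus
$$nE|x'|\le u+vz, \tag{8}$$
with $(u,v)=(1,1/12)$ for $\lambda\ge2$ and $(u,v)=(1/16,3/4)$ for $\lambda=1$.

**Step 2: close to the optimum.** In both cases $g:=\rho-v/\beta_f$ is positive. Set
$$w=\frac{g}{c(\beta_s-\beta_f)}.$$
Note that $\sqrt{d'}\ge\beta_f$ and $E\sqrt{d'}=\beta_s-(\beta_s-\beta_f)P_F$. For $r\le1/2$, bounds (7) and (8) therefore give
$$
\begin{aligned}
H(r)&\le\frac{u+vz}{\beta_f}+w\beta_s-g(2-z)\\
&=\rho(z+w)+\Big[\frac u{\beta_f}+w(\beta_s-\rho)-2g\Big].
\end{aligned} \tag{9}
$$
Dividing the bracket by $g$ shows that (4) holds on $[0,1/2]$ provided that
$$K_1:=\frac{u}{\rho\beta_f-v}+\frac{\beta_s-\rho}{c(\beta_s-\beta_f)}\le2. \tag{10}$$

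**Step 3: far from the optimum.** Let $r\ge1/2$, and run one iteration from each of $(r,1)$ and $(1/2,1)$ with the same mutations. From either state, an offspring is at least as good as its parent exactly when its mutation is nonpositive. Both iterations thus produce the same $d'$, and they fail with probability $2^{-\lambda}$.

By the triangle inequality, each offspring, and also the parent, is at most $r-1/2$ farther from the optimum in the first iteration than in the second. The same is then true of the selected point. Consequently,
$$H(r)\le H(1/2)+n(r-1/2)\,E\big(1/\sqrt{d'}\big).$$
So (4) at $1/2$ implies (4) at every $r\ge1/2$, provided that
$$K_2:=E\big(1/\sqrt{d'}\big)=\frac{1-2^{-\lambda}}{\beta_s}+\frac{2^{-\lambda}}{\beta_f}\le\rho. \tag{11}$$

It remains to substitute the parameters into (10) and (11). Since $\beta_f<\beta_s$, the quantity $K_2$ decreases with $\lambda$. For $\lambda\ge2$, where $(\beta_s,\beta_f,\rho)=(1.02,\,0.95,\,0.9985)$,
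$$K_1=\frac1{0.948575-1/12}+\frac{0.0215\,e}{0.07}<1.16+0.84=2,\qquad K_2\le\frac{0.75}{1.02}+\frac{0.25}{0.95}<0.9985.$$
For the $(1+1)$-ES, where $(\beta_s,\beta_f,\rho)=(1.2,\,0.9,\,0.975)$,
$$K_1=\frac{25}{51}+\frac32<2,\qquad K_2=\frac{35}{36}<0.975.$$
This completes the proof of Proposition 2. ∎

**Parameters for particular values of $\lambda$.** The rest of this section is not needed for Proposition 2. It shows that the same argument also yields decay constants larger than those tabulated in [1].

Steps 2 and 3 apply to any $0<\beta_f<1<\beta_s$ and $0<\rho<1$, and to any $c,u,v$ satisfying (7), (8) and $v<\rho\beta_f$. Whenever (10) and (11) hold, the conclusion of Proposition 2 follows with $\alpha_s=\beta_s^2$, $\alpha_f=\beta_f^2$ and $a=2(1-\rho)$. Table 1 lists such choices. The constants $c,u,v$ not already derived in Step 1 are justified as follows.

- The bound $(1+1/\lambda)^{-\lambda}$ in (7) decreases with $\lambda$. It equals $4/9$ at $\lambda=2$ and $27/64$ at $\lambda=3$, and exceeds $0.39$ at $\lambda=7$.
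- For comma selection, (8) follows from (6) and $r^n\le2^{-\lambda}z/n$.
- For plus selection with $n=3$ or $n=4$, the line $u+vz$ is the tangent at $z=1$ to the concave function $1-(1-z/n)^n$ in (5). The line for $n=4$ also serves for $5\le n\le8$, since then $z\le4$ and Bernoulli's inequality gives $(1-z/n)^n\ge(1-z/4)^4$.

| Selection | $\lambda$ | $c$ | $u$ | $v$ | $\beta_s$ | $\beta_f$ | $\rho$ | $K_1$ | $K_2$ | $a$ | $a$ in [1] |
|---|---|---|---|---|---|---|---|---|---|---|---|
| comma | 2 | 4/9 | 1 | 1/12 | 1.045 | 0.90 | 0.9955 | 1.999 | 0.99549 | 0.009 | 0.00843 |
| comma | 3 | 27/64 | 1 | 1/32 | 1.045 | 0.85 | 0.9850 | 1.971 | 0.98438 | 0.030 | 0.02379 |
| comma | 4–7 | 0.39 | 1 | 1/80 | 1.042 | 0.80 | 0.9780 | 1.977 | 0.97784 | 0.044 | ≤ 0.04362 |
| plus | 1 | 1/2 | 1/16 | 3/4 | 1.200 | 0.90 | 0.9750 | 1.991 | 0.97223 | 0.050 | 0.04309 |
| plus | 2 | 4/9 | 7/27 | 4/9 | 1.152 | 0.80 | 0.9640 | 1.996 | 0.96355 | 0.072 | 0.07039 |
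| plus | 3 | 27/64 | 67/256 | 27/64 | 1.110 | 0.75 | 0.9550 | 1.910 | 0.95496 | 0.090 | 0.08660 |
| plus | 4–7 | 0.39 | 67/256 | 27/64 | 1.085 | 0.75 | 0.9475 | 1.959 | 0.94739 | 0.105 | ≤ 0.10453 |

**Table 1.** Parameters satisfying (10) and (11). The values of $K_1$ and $K_2$ are rounded up, and $K_2$ is evaluated at the smallest $\lambda$ of each row.

The last column gives the values reported in [1], which were obtained with different adaptation parameters. The comparison does not show that the present method is sharper. Function (1) is at least $(1-k)\ln(|x|+wd)+k\ln w$, so the numerical solutions of [1] would themselves support any decay constant below $a/(1-k)$.

## 6 Conclusions

Exponential convergence of the success-based strategies of Correa, Wanner and Fonseca, with suitable parameters, on symmetric strictly unimodal functions of one variable was derived from a single contraction inequality. Expectations had to be computed only for a parent within half a step of the optimum, and two affine bounds dealt with all $\lambda\ge2$ at once. The exponential bounds hold almost surely from some time on. The argument uses both the uniform mutation distribution and the one-dimensional setting, and the parameter values given are not claimed to be optimal.
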